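# The Sharp Separation Threshold for Cross-Semantic Transfer Learning in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-semantic transfer learning (CSTL) fuses target and source regression coefficients of equal value, whether or not their features correspond. Its oracle property is known when unequal coefficients are at least an unspecified multiple of $\sqrt{\log d/n}$ apart. We study the smallest gap between nonzero coefficients at which any procedure can attain the oracle estimator. For every pair of well-conditioned designs, we show that consistent variable selection followed by a polynomial-time scan succeeds at $1+\varepsilon$ times this minimax gap. For isotropic designs with $q\to\infty$ active coefficients in each domain, the threshold is $\sqrt{8(\sigma_t^2/n_t+\sigma_s^2/n_s)\log q}$, with exact leading constant. For general designs and sparsities, the corresponding constant lies between 8 and 8.5. It can exceed 8, because a small cluster of coefficients can hide in the tail of a large one.

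*Keywords:* Transfer Learning, Cross-semantic Signal Similarity, Oracle Property, Sharp Threshold

## 1 Introduction

Transfer learning uses a related source sample to improve estimation in a target problem. In high-dimensional regression, most methods compare coefficients that belong to the same feature (Bastani, 2021; Li et al., 2022; He et al., 2024). Jiang et al. (2025) removed this restriction with CSTL, which penalizes all target–source differences using weights derived from the SCAD penalty (Fan and Li, 2001).

Their main result, Theorem 2, states that CSTL attains the oracle estimator. With $n_t,n_s$ the sample sizes and $d_t,d_s$ the dimensions, it assumes initial estimators that are accurate in $\ell_\infty$, together with

$$
\min_{\beta_j^*\ne\theta_l^*}|\beta_j^*-\theta_l^*|\gtrsim\sqrt{\frac{\log d_t}{n_t}}\vee\sqrt{\frac{\log d_s}{n_s}},\qquad
\min_{\beta_j^*\neq0}|\beta_j^*|\gtrsim\sqrt{\frac{\log d_t}{n_t}}+\frac{d_s}{d_t}\sqrt{\frac{\log d_s}{n_s}}. \tag{1}
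$$

We know of no stronger guarantee for this model, and of no converse.

Related recovery problems have a longer history. Homogeneity pursuit finds groups of equal coefficients within one regression (Zhu et al., 2013; Ke et al., 2015; Wang et al., 2022; Behdin et al., 2026). Feature matching recovers an injective correspondence between two noisy lists, with separation rates known up to constants (Collier and Dalalyan, 2016; Minasyan et al., 2023). Sharp constants, including the familiar 8, are known for clustering Gaussian mixtures (Chen and Yang, 2021; Ndaoud, 2022).

These results do not determine the threshold for CSTL. Here matches may be many-to-many, the errors are correlated, and the domains have different noise levels. Moreover, domain-specific coefficients need not be separated from one another, so neither domain need have recoverable groups. Refitting after selection readily replaces $\log d$ in the gap condition by the logarithm of the sparsity, but reaching the optimal gap requires a different procedure. We make three contributions.

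(i) **An Optimal Procedure.** We replace pairwise weights by a scan for shared values. For every pair of well-conditioned designs, it attains the oracle estimator within a factor $1+\varepsilon$ of the minimax gap.

(ii) **Explicit Thresholds.** We give a formula for the minimax gap that is asymptotically correct to within 3.1% for all such designs. For isotropic designs it is exact outside one window of sparsities, and in particular whenever the more precisely estimated domain has at least as many active coefficients as the other. The resulting guarantee needs neither the factor $d_s/d_t$ nor assumed initial estimators.

(iii) **A Masking Effect.** We prove that the formula is strictly exceeded in part of that window. The mechanism is the undetectability of sparse mixtures (Ingster, 1997; Donoho and Jin, 2004).

Section 2 defines the model and the thresholds, and Section 3 describes the scan. Section 4 states the theorems, and Section 5 treats computation. All proofs are in the Supplementary Material that follows.

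## 2 Preliminaries

### 2.1 Problem Setup

We observe two independent regressions

$$
\mathbf Y^{(t)}=\mathbf X^{(t)}\boldsymbol\beta^*+\boldsymbol\epsilon^{(t)},\qquad
\mathbf Y^{(s)}=\mathbf X^{(s)}\boldsymbol\theta^*+\boldsymbol\epsilon^{(s)},
$$

where $\mathbf X^{(k)}\in\mathbb R^{n_k\times d_k}$ and the noise variance is $\sigma_k^2$. Throughout, $k\in\{t,s\}$ is a domain and $k'$ is the other one. Let $\mathcal A_k$ be the support, $q_k=|\mathcal A_k|\ge1$, and $q=q_t\wedge q_s$. The transfer structure is

$$
\mathcal B=\{(j,l)\in\mathcal A_t\times\mathcal A_s:\beta_j^*=\theta_l^*\}.
$$

The oracle estimator of Jiang et al. (2025) is the pair $(\hat{\boldsymbol\beta}_{\rm ora},\hat{\boldsymbol\theta}_{\rm ora})$ that minimizes

$$
\frac1{n_t}\|\mathbf Y^{(t)}-\mathbf X^{(t)}\boldsymbol\beta\|_2^2+\frac1{n_s}\|\mathbf Y^{(s)}-\mathbf X^{(s)}\boldsymbol\theta\|_2^2 \tag{2}
$$

over vectors supported on $\mathcal A_t,\mathcal A_s$ with $\beta_j=\theta_l$ for $(j,l)\in\mathcal B$.

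A configuration is *$\Delta$-separated* if each active target coefficient and each active source coefficient are either equal or at least $\Delta$ apart. For fixed designs and supports, let $\Theta(\Delta)$ be the set of such configurations, and define

$$
\mathcal R(\Delta)=\inf_{\hat{\boldsymbol\beta},\hat{\boldsymbol\theta}}\ \sup_{\Theta(\Delta)}P\{(\hat{\boldsymbol\beta},\hat{\boldsymbol\theta})\ne(\hat{\boldsymbol\beta}_{\rm ora},\hat{\boldsymbol\theta}_{\rm ora})\},\qquad
\Delta_{\rm crit}=\inf\{\Delta>0:\mathcal R(\Delta)\le\delta\}.
$$

The estimators may know the supports and noise variances and have unlimited computing time. We call $\Delta_{\rm crit}$ the minimax gap at error level $\delta$.

### 2.2 Notation

For $i$ in the disjoint union of the supports, let $\eta_i$ be the true coefficient. Write $z_i=\eta_i+\xi_i$ for its least-squares estimate on the support of its own domain, and $v_i$ for the variance of $z_i$. The errors in domain $k$ have covariance

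$$
\mathbf V_k=\sigma_k^2\big(\mathbf X^{(k)\top}_{\mathcal A_k}\mathbf X^{(k)}_{\mathcal A_k}\big)^{-1}.
$$

Order its diagonal as $v_{k,1}\ge\dots\ge v_{k,q_k}$, and put $v_{k,p}=0$ for $p>q_k$.

Given noise levels $\tau_t,\tau_s$, sizes $p_t,p_s$ and a level $\delta$, set $\tau^2=\tau_t^2+\tau_s^2$, $L_k=2\log(p_k/\delta)$ and $L=L_t\wedge L_s$. Define

$$
\Gamma_0=2\max\{\tau_t\sqrt{L_t},\ \tau_s\sqrt{L_s},\ \tau\sqrt L\},
$$

$$
\Gamma_k=\min_{0\le\lambda\le1}\Big[\sqrt{L(\tau_k^2+\lambda^2\tau_{k'}^2)}+\sqrt{L_k\{(1+(1-\lambda)^2)\tau_k^2+\lambda^2\tau_{k'}^2\}}\Big].
$$

Taking $\tau_k^2=v_{k,p_k}$ and maximizing over $1\le p_k\le q_k$ gives two computable thresholds:

$$
\Delta_*=\max_{p_t,p_s}\Gamma_0=\max_{p\ge1}\sqrt{8(v_{t,p}+v_{s,p})\log(p/\delta)},\qquad
\bar\Delta=\max_{p_t,p_s}(\Gamma_0\vee\Gamma_t\vee\Gamma_s).
$$

**Proposition 1.** We have $\Gamma_k\le\Gamma_0$ unless $\tau_k>\tau_{k'}$ and $L_{k'}<L_k<2L_{k'}$. In all cases $\Gamma_k^2\le\min\{17/16,\,L_k/L\}\,\Gamma_0^2$. In particular, $\Delta_*\le\bar\Delta\le\sqrt{17/16}\,\Delta_*$.

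Finally, $\phi_a$ is the $N(0,a^2)$ density. For nonnegative functions, $H_W(f,g)=\|\sqrt f-\sqrt g\|_{L^2(W)}$ and $H=H_{\mathbb R}$.

## 3 Method

### 3.1 The Cost of Pairwise Weights

Suppose $q_t=q_s=q\to\infty$ and the errors are independent with standard deviations $\tau_t,\tau_s$. Place half the coefficients of each domain at $\alpha$ and half at $\alpha+\Delta$. The largest observed difference within a matched pair is asymptotic to $A=(\tau_t+\tau_s)\sqrt{2\log q}$.

If $\Delta=(2-\varepsilon)A$ with $0<\varepsilon<1$, some unmatched pair has difference asymptotic to $(1-\varepsilon)A$. No weight that decreases with $|z_j-z_l|$ can then equal the indicator of $\mathcal B$. When $\tau_t=\tau_s$, such weights need twice the squared gap $\Delta_*^2$. We therefore test candidate shared values using all the estimates near them.

### 3.2 A Scan for Transferable Structure Recovery

The inputs are a gap $\Delta$, numbers $\varepsilon,\delta\in(0,1)$, and a bound $\kappa$ on the condition numbers of $\mathbf V_t,\mathbf V_s$. Put

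$$
h=\varepsilon/1000,\qquad R=1/h,\qquad K=\lceil12\kappa/h^2\rceil,\qquad\delta'=\delta^{1+h}.
$$

Choose the common unit of the responses so that $\Delta=2+7h$.

Split each support into at most $1+\log\kappa/\log(1+h)$ classes of consecutive variance ranks, within which variances differ by a factor of at most $1+h$. The scan treats each pair of classes $(S_t,S_s)$ separately. Let $p_k$ be the largest rank in $S_k$ and let $\tau_k^2=(1+h)v_{k,p_k}$. Thus $|S_k|\le p_k$ and $v_i\le\tau_k^2$ on $S_k$. Within the scan, $L_k,L,\Gamma_0,\Gamma_k$ are evaluated at these values and at level $\delta'$.

For a center $c\in h\mathbb Z$, define

$$
N_k(c,x)=\#\{i\in S_k:|z_i-c|\le x\},\qquad G_k(c)=\{i\in S_k:|z_i-c|\le1+3h\}.
$$

Only centers with both $G_k(c)$ nonempty are considered. For these let $M(c)=\min_kp_k/N_k(c,R)$. The center is **accepted** if (A) holds or if all of (B1)–(B3) hold.

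**(A) Large group.** For some $k$, $N_k(c,2h)\ge\max\{K,|G_k(c)|/2\}$.

**(B1) Agreement.** There is $u$ with $|u-c|\le h$ such that, for all $(j,l)\in G_t(c)\times G_s(c)$,

$$
(z_j-u)^2/\tau_t^2+(z_l-u)^2/\tau_s^2\le2\log\{M(c)/\delta'\}.
$$

**(B2) Isolation.** For both $k$ and all $w\ge0$,

$$
N_k(c,\Delta-2h-w)\le\max\{4K,\ N_k(c,R)e^{-w^2/(2\tau_k^2)}\}.
$$

**(B3) Refined isolation.** For each $k$ with $\Gamma_k>2$, there is a measure $\mu$ of mass at most $N_k(c,R)$ on $\{x\in(\tau_k/p_k)\mathbb Z:\Delta-2h\le|x-c|\le R\}$ such that

$$
H_W(\hat g_k,\mu*\phi_{\rho_k})\le\tau_k^{-2}.
$$

Here $W=[c-R+3,c+R-3]$, $\rho_k^2=(1+h)\tau_k^2$, and $\hat g_k(y)=\sum_{i\in S_k}\phi_{a_i}(y-z_i)$ with $a_i^2=\rho_k^2-v_i$.

The isolation tests use the fact that no different coefficient lies closer than $\Delta$ to a shared value.

**Algorithm 1 (CSTL by scanning).**

- **Step 1.** Estimate the supports by $\hat{\mathcal A}_t,\hat{\mathcal A}_s$, using any selector.
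- **Step 2.** Refit each domain by least squares, and compute $z$ and $\mathbf V_k$.
- **Step 3.** Let $\hat{\mathcal B}$ be the union of $G_t(c)\times G_s(c)$ over all class pairs and accepted centers.
- **Step 4.** Minimize (2) under the constraints given by $\hat{\mathcal A}_t,\hat{\mathcal A}_s,\hat{\mathcal B}$.

## 4 Theoretical results

### 4.1 Conditions

**Condition 1 (Design matrix).** The designs are fixed, their active columns are linearly independent, and $\lambda_{\max}(\mathbf V_k)\le\kappa\lambda_{\min}(\mathbf V_k)$ for each $k$.

**Condition 2 (Noise variable).** The vectors $\boldsymbol\epsilon^{(k)}\sim N(0,\sigma_k^2\mathbf I)$ are independent, and the $\sigma_k$ are known.

No relation is imposed between the sizes or noise levels of the two domains. Random designs are treated in Corollary 1.

### 4.2 Main Theorems

In both theorems, Conditions 1–2 hold, $\varepsilon\in(0,1)$, and $\delta\le\delta_0$, where $\delta_0>0$ depends only on $\varepsilon$ and $\kappa$.

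**Theorem 1 (The minimax gap).**

(a) If $\Delta\le(1-\varepsilon)\Delta_*$, then

$$
\mathcal R(\Delta)\ge1-\exp\{-\delta(q/\delta)^{\varepsilon/(2\kappa)}\}>\delta.
$$

This remains true under any prescribed lower bound on the magnitudes of the active coefficients.

(b) The minimax gap satisfies $(1-\varepsilon)\Delta_*\le\Delta_{\rm crit}\le(1+\varepsilon)\bar\Delta$.

**Theorem 2 (Oracle property at the minimax gap).** Suppose the true configuration is $\Delta$-separated, where

$$
\Delta\ge(1+\varepsilon)\min\{\Delta_{\rm crit},\bar\Delta\}.
$$

Then Algorithm 1 with input $\Delta$ returns $(\hat{\boldsymbol\beta}_{\rm ora},\hat{\boldsymbol\theta}_{\rm ora})$ with probability at least

$$
1-\delta-P\{(\hat{\mathcal A}_t,\hat{\mathcal A}_s)\ne(\mathcal A_t,\mathcal A_s)\}.
$$

**Remark 1.** If no lower bound on the gap is known, one can use the computable input $(1+\varepsilon)\bar\Delta$. Test (B3) is then never run, and the proof uses the variances only as upper bounds. In that case $\sigma_k^2$ may be replaced by a slightly inflated residual variance, which is independent of $z$. The error bound increases by the probability that this estimate is too small.

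**Corollary 1 (Random designs).** Let Condition 2 hold. Suppose the rows of $\mathbf X^{(k)}$ are i.i.d., centered, uniformly sub-Gaussian and independent of the noise, with covariance $\boldsymbol\Sigma^{(k)}$ having eigenvalues in $[1/c_0,c_0]$. Assume that $q\to\infty$, $q_k\log d_k=o(n_k)$, and

$$
\min_{i\in\mathcal A_k}|\eta_i|\ge C_0\sigma_k\sqrt{\log d_k/n_k}
$$

for a sufficiently large constant $C_0$. Set $\delta=1/\log q$, and compute $\Delta_*^\circ,\bar\Delta^\circ$ from $\mathbf V_k^\circ=\sigma_k^2(\boldsymbol\Sigma^{(k)}_{\mathcal A_k\mathcal A_k})^{-1}/n_k$. Fix $\varepsilon\in(0,1/2)$.

(a) If the gap is at least $(1+2\varepsilon)\bar\Delta^\circ$, Algorithm 1 with the selector of Zhang (2013) and input $(1+\varepsilon)\bar\Delta$ attains the oracle with probability tending to one.

(b) Over $(1-2\varepsilon)\Delta_*^\circ$-separated configurations, every procedure has worst-case success probability tending to zero.

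**Remark 2.** For identity covariances,

$$
(\Delta_*^\circ)^2\sim8\max\Big\{\frac{\sigma_t^2\log q_t}{n_t},\ \frac{\sigma_s^2\log q_s}{n_s},\ \Big(\frac{\sigma_t^2}{n_t}+\frac{\sigma_s^2}{n_s}\Big)\log q\Big\}.
$$

Let $k$ be the domain with the larger $\sigma_k^2/n_k$. By Proposition 1, this is the exact threshold whenever $\log q_k/\log q_{k'}$ is at most $1+o(1)$ or at least 2.

**Remark 3.** Under the hypotheses of Jiang et al. (2025), with at least one inactive target feature, thresholding their initial estimates and differences recovers both supports. Theorem 2 therefore applies with their initial estimators. Corollary 1 needs $q_k\log d_k=o(n_k)$ because it supplies a selector instead of assuming one. Choosing $\delta$ to be a negative power of $d_t\wedge d_s$ gives their confidence level with a gap of at most the order in (1).

The next result shows that $\bar\Delta$ cannot be replaced by $\Delta_*$ in Theorem 1.

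**Proposition 2 (Masking).** Let $\mathbf V_t=15\mathbf I$, $\mathbf V_s=\mathbf I$, $q_t=4m^{16}$ and $q_s=m^{15}$. For every fixed $\delta\in(0,1)$,

$$
\liminf_{m\to\infty}\Delta_{\rm crit}^2/\Delta_*^2\ge8.05/8.
$$

We have no closed form for $\Delta_{\rm crit}$ in the exceptional window. Theorem 2 shows that the scan is nevertheless optimal there.

## 5 Computation

Each class pair has $O(q/h)$ relevant centers. Tests (A) and (B2) require sorting, and (B1) intersects finitely many intervals.

Test (B3) minimizes the convex function $\mu\mapsto H_W^2(\hat g_k,\mu*\phi_{\rho_k})$ over a simplex. It is run only if $\Gamma_k>2$, in which case the choice $\lambda=0$ gives $1/\tau_k\le2\sqrt{L_k}$. There are thus $O(Rp_k\sqrt{L_k})$ variables, and the proof allows an additive optimization error of 1 in $H_W$.

For fixed $\varepsilon$ and $\kappa$, the scan therefore takes time polynomial in $q_t,q_s$ and $\log(1/\delta)$. Its constants are chosen for the proof and are very conservative. We make no claim about performance at small sample sizes.

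## Supplementary Material

Below, $C$ depends only on $\varepsilon,\kappa$, and $\delta$ is small in terms of these two numbers. We use the standard inequalities

$$
H^2\Big(\sum_if_i,\sum_ig_i\Big)\le\sum_iH^2(f_i,g_i),\qquad
H^2(\phi_a(\cdot-x),\phi_a(\cdot-y))\le\frac{(x-y)^2}{4a^2}. \tag{3}
$$

### S.1 Proof of Proposition 1

The choice $\lambda=1$ gives $\Gamma_k\le\tau(\sqrt L+\sqrt{L_k})\le\sqrt{L_k/L}\,\Gamma_0$. This also settles the case $L_k\le L_{k'}$.

Scale so that $\Gamma_0=2$, and put $x=\tau_{k'}^2/\tau_k^2$. For each $\lambda$, we have $\Gamma_k\le\sqrt A+\sqrt B$, where

$$
A=\frac{1+\lambda^2x}{1+x},\qquad B=1+(1-\lambda)^2+\lambda^2x.
$$

Taking $\lambda=(1+x)/(1+3x+x^2)$ yields

$$
\Gamma_k^2\le2(A+B)=4+\frac{2x}{1+4x+4x^2+x^3}\le\frac{17}4.
$$

If $x\ge1$, put $y=1/x$ and $\lambda=y/3$. By Cauchy–Schwarz and $y/(1+y)\le(1+y)/4$,

$$
\Gamma_k^2\le\tfrac83A+\tfrac85B\le\tfrac23(1+y/9)(1+y)+\tfrac85(2-5y/9+y^2/9).
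$$

The last expression is convex in $y$. Its values at 0 and 1 are $58/15$ and $536/135$, both below 4.

If $x<1$ and $L_k\ge2L$, take $\lambda=1/3$ in the definition of $\Gamma_k$. Since $\tau_k^2L_k\le1$, we get $\Gamma_k\le(\sqrt5+\sqrt{14})/3<2$. ∎

### S.2 Lower Bounds

Put $\gamma=h^2/(2\kappa)$. The first lemma reduces the problem to independent errors.

**Lemma 1.** Fix $1\le p_k\le q_k$. Consider a model with at most $\lceil\gamma p_k\rceil$ means in domain $k$, observed with independent Gaussian errors of standard deviation $(1-h)\sqrt{v_{k,p_k}}$. For any finitely supported prior on $\Delta$-separated configurations, the Bayes error of recovering the cross-domain equalities is at most $\mathcal R(\Delta)$.

*Proof.* The oracle estimator has a density on its constraint subspace. Its cross-domain equalities among active coordinates are therefore almost surely $\mathcal B$, so attaining it recovers $\mathcal B$.

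We use Theorem 2 of Spielman and Srivastava (2012) in the following form. A positive definite $p\times p$ matrix $V$ has a principal submatrix of size at least $\lfloor h^2\operatorname{tr}V/\|V\|\rfloor$ whose least eigenvalue is at least $(1-h)^2\operatorname{tr}V/p$.

Apply this to the $p_k$ coordinates of largest variance, using a single coordinate if the floor is zero. Passing to a subset, we obtain a set $U$ of the required size with $(\mathbf V_k)_{UU}\succeq(1-h)^2v_{k,p_k}\mathbf I$. Place the prior on these sets, translated by a large common constant. On the other coordinates put

$$
\eta_{U^c}=T_k\mathbf 1+(\mathbf V_k)_{U^cU}(\mathbf V_k)_{UU}^{-1}\eta_U.
$$

For $T_t=-T_s$ large, all configurations are $\Delta$-separated and all coefficients are as large as desired.

The vector $z_{U^c}-(\mathbf V_k)_{U^cU}(\mathbf V_k)_{UU}^{-1}z_U$ is independent of $z_U$, and its law does not depend on the configuration. Also, $z_U$ can be generated from the independent-error model by adding Gaussian noise. Since $z$ is sufficient, the regression data can be simulated from that model. ∎

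**Proof of Theorem 1(a).** Let $p$ attain the maximum in $\Delta_*$, and put $v=v_{t,p}+v_{s,p}$.

If $p\le q$, form $\lceil\gamma p\rceil$ widely spaced target–source pairs. Relative to its location, each pair independently has means $(0,0)$ or $(\Delta v_{t,p}/v,-\Delta v_{s,p}/v)$ with equal probability. If $p>q$, fix one mean of the sparser domain at 0, and let $\lceil\gamma p\rceil$ means of the other be independently uniform on $\{0,\Delta\}$.

In the model of Lemma 1, either prior poses at least $\gamma p$ independent Gaussian testing problems. Each has error

$$
\Phi\Big(-\frac{\Delta}{2(1-h)\sqrt v}\Big)\ge(\delta/p)^{1-0.9\varepsilon}.
$$

The success probability is thus at most $\exp\{-\delta(p/\delta)^{\varepsilon/2}\}$. Finally, $v\le\kappa(v_{t,q}+v_{s,q})$, so maximality of $p$ gives $\log(p/\delta)\ge\kappa^{-1}\log(q/\delta)$. ∎

The next lemma describes masking.

**Lemma 2.** Consider $MN$ means in domain $k$ and $M$ in domain $k'$, with independent Gaussian errors of standard deviations $a$ and $a'$. Let $\mu_0,\mu_1$ be finitely supported measures of mass at most $N/2$, carried by $\{|x|\ge\Delta\}$ and $\{\vartheta\}\cup\{|x-\vartheta|\ge\Delta\}$ respectively. Let $\mu_1'$ be $\mu_1$ without its atom at $\vartheta$. Suppose that, for a bounded interval $I$,

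$$
H^2(\mu_0*\phi_a,\mu_1*\phi_a)\le1/32,\qquad\int_I\mu_0*\phi_a<1/4.
$$

Then some finitely supported prior on $\Delta$-separated configurations has Bayes error at least $1-e^{-M\Omega/4}$, where

$$
\Omega=\int_{\mathbb R}\int_I\min\{\phi_a(y)\phi_{a'}(x),\ (\mu_1'*\phi_a)(y)\phi_{a'}(x-\vartheta)\}\,dy\,dx.
$$

*Proof.* Complete $\mu_b/N$ to a probability measure $\pi_b$ by adding an atom at one distant point, the same for $b=0,1$. Form $M$ independent, widely spaced blocks, each with $N$ means from domain $k$ and one from $k'$.

In each block, draw a fair bit $b$ and then draw the $N$ means independently from $\pi_b$. If $b=1$, set the single mean to $\vartheta$. If $b=0$, set it to 0 and reset one uniformly chosen domain-$k$ mean to 0.

Let $m_b$ be the mass of $\mu_b$. Since $m_b\le N/2$,

$$
|\sqrt{N-m_0}-\sqrt{N-m_1}|\le|\sqrt{m_0}-\sqrt{m_1}|\le H(\mu_0*\phi_a,\mu_1*\phi_a).
$$

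By (3), $H^2(\pi_0*\phi_a,\pi_1*\phi_a)\le1/(16N)$. The product densities $g_b=(\pi_b*\phi_a)^{\otimes(N-1)}$ are therefore within $1/4$ in total variation. Under $g_0$, some observation falls in $I$ with probability less than $1/4$. Hence $\min(g_0,g_1)$ has mass at least $1/2$ on the set where none does.

Consider the event that $j$ is the only domain-$k$ coordinate of the block observed in $I$. Write $f_0,f_1$ for the two functions in $\Omega$. The joint density of the data and the event that $j$ is shared is at least $f_0g_0/(2N)$. For the event that $j$ is unshared, it is at least $f_1g_1/(2N)$. Any decision about $j$ thus contributes at least $\Omega/(4N)$ to the error probability on this event.

These $N$ events are disjoint, so each block has Bayes error at least $\Omega/4$. Bayes success probabilities multiply over independent blocks. ∎

**Proof of Proposition 2.** Put $\Delta^2=1932\log m$ and $w=\Delta/16$. Note that $\Delta_*^2\sim1920\log m$. Apply Lemma 2 with $k=t$, $M=m^{15}$, $N=4m$, $\vartheta=-w$ and $I=[-\Delta/2,\Delta/2]$. Let $\mu_0$ have mass $m$ at $\Delta$, and obtain $\mu_1$ by adding mass $m^{1/5}$ at $\Delta-w$.

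The bound $H^2(f,f+g)\le\int g^2/f$ gives $H^2\le m^{-3/5}e^{w^2/15}\to0$. Also $\int_I\mu_0*\phi_a\le me^{-\Delta^2/120}\to0$.

The standardized distance from $(0,0)$ to $(\Delta-w,-w)$ is $D=\Delta/4$. Take the point on this segment at standardized distance $r=D/2-(\log m)/(5D)$ from the origin. For large $m$, its standardized unit disc lies in $I\times\mathbb R$. On this disc, both functions in $\Omega$ are at least $e^{-r^2/2-O(D)}$. Since $r^2<29.99\log m$, we get $M\Omega\to\infty$ and $\mathcal R(\Delta)\to1$. ∎

### S.3 A High-Probability Event

Run the scan on the true supports and fix a class pair. In this subsection assume $\Gamma_0\le2$, that is,

$$
\tau_k^2L_k\le1,\qquad\tau^2L\le1. \tag{4}
$$

Both $\tau_k$ then tend to zero uniformly as $\delta\to0$. In particular, we may assume $\tau_k\sqrt{2\log4}\le h/2$.

For $i\in S_k$, let $b_i$ and $B_i$ count the indices in $S_k$ whose true values are within $h$ and $2R$ of $\eta_i$, respectively. Call $i$ *heavy* if $b_i>8K$, and *light* otherwise. Put $\bar b_i=b_i$ for heavy $i$ and $\bar b_i=1$ for light $i$. Define

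$$
w_i=\tau_k\sqrt{2\log(B_i/b_i)},\qquad M_{jl}=\min\{p_t/B_j,\ p_s/B_l\}.
$$

Let $\nu_{k,c}$ put a unit mass at $\eta_i$ for each $i\in S_k$ with $|\eta_i-c|\le R-1$.

**Lemma 3.** With probability at least $1-C\delta'$, the following statements hold in both domains.

- **(E1)** For all $i$, $\xi_i^2+w_i^2\le1$.
- **(E2)** For every set $D=\{i\in S_k:\eta_i\in I\}$ with $I$ an interval, and every $K\le n\le|D|$, the $n$th largest $|\xi_i|$ on $D$ is at most $\tau_k\sqrt{2\log(2|D|/n)}+h/2$.
- **(E3)** For all $(j,l)\in S_t\times S_s$ with $|\eta_j-\eta_l|\le5$, we have $\xi_j^2/\tau_t^2+\xi_l^2/\tau_s^2\le2\log(\bar b_j\bar b_lM_{jl}/\delta')$.
- **(E4)** For every center $c$ within 3 of some $\eta_i$ with $i\in S_k$, we have $H_W(\hat g_k,\nu_{k,c}*\phi_{\rho_k})\le\tau_k^{-2}/2+1$.

*Proof.* Over the indices of $S_k$ with values in an interval of length $h$, the sum of $1/b_i$ is at most 1. For length $4R$, it is at most $J=\lceil4R/h\rceil$. Exchanging the order of summation gives $\sum_{i\in S_k}B_i/b_i\le Jp_k$.

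By (4), the inequality in (E1) fails at $i$ with probability at most $(B_i/b_i)\delta'/p_k$. The total over each domain is at most $J\delta'$.

In (E3) the two errors are independent, so the left side is stochastically dominated by $\chi_2^2$. A given pair fails with probability at most

$$
\frac{\delta'}{\bar b_j\bar b_lM_{jl}}\le\frac{64K^2\delta'}{b_jb_l}\Big(\frac{B_j}{p_t}+\frac{B_l}{p_s}\Big).
$$

The sum over the relevant pairs is at most $128K^2J^2\delta'$.

For (E2), consider the average of the $n$ largest $|\xi_i|$ on $D$. The usual exponential-moment argument and Jensen's inequality bound its mean by $\tau_k\sqrt{2\log(2|D|/n)}$. It is $n^{-1/2}$-Lipschitz in $\xi$, whose covariance is at most $\kappa\tau_k^2\mathbf I$. By Gaussian concentration, it exceeds its mean by $h/2$ with probability at most

$$
\exp\{-Kh^2/(8\kappa\tau_k^2)\}\le(\delta'/p_k)^3.
$$

There are at most $p_k^3$ choices of $(D,n)$.

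For (E4), let $g=E\hat g_k=\sum_i\phi_{\rho_k}(\cdot-\eta_i)$. We have $a_i^2\ge h\tau_k^2$ and $(\phi_a')^2\le a^{-3}\phi_a$. The Gaussian Poincaré inequality gives $\operatorname{Var}\hat g_k(y)\le Cg(y)/\tau_k$, and hence

$$
EH_W^2(\hat g_k,g)\le\int_W\frac{\operatorname{Var}\hat g_k}{g}\le\frac C{\tau_k}.
$$

By (3), $H_W(\hat g_k,g)$ is $(2\sqrt h\,\tau_k)^{-1}$-Lipschitz in $\xi$. It therefore exceeds $\tau_k^{-2}/2$ with probability at most $e^{-\tau_k^{-4}/C}\le e^{-L_k^2/C}$. A union bound over at most $Cp_k$ centers suffices. The atoms omitted from $\nu_{k,c}$ are more than 2 away from $W$, so they contribute mass at most $p_ke^{-2/\rho_k^2}\le1$ there. Removing them changes $H_W$ by at most 1. ∎

We record two consequences. Taking $n=\max\{K,\lceil|D|/2\rceil\}$ in (E2) gives

$$
\#\{i\in D:|\xi_i|>h\}<\max\{K,|D|/2\}, \tag{5}
$$

which is trivially true when $|D|<K$. Also, (E1) implies $N_k(c,R)\le B_i$ for $i\in G_k(c)$. Thus, for $(j,l)\in G_t(c)\times G_s(c)$,

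$$
|\eta_j-\eta_l|\le5,\qquad1\le M_{jl}\le M(c)\le p_t\wedge p_s. \tag{6}
$$

### S.4 Proofs of Theorem 2 and Theorem 1(b)

It suffices to analyze the algorithm on the true supports, since the two runs coincide whenever selection is correct. Put $\zeta=1+\varepsilon/2$. Our choice of $h$ ensures

$$
\zeta(1+h)(1+3.5h)<(1+\varepsilon)(1-h). \tag{7}
$$

Theorem 1(a), applied with $h$ in place of $\varepsilon$, shows that the hypothesis implies $\Delta\ge(1+\varepsilon)(1-h)\Delta_*$. Every class pair has $\Gamma_0\le(1+h)\Delta_*$. Since $\Delta=2+7h$, we obtain

$$
\zeta\Gamma_0\le2. \tag{8}
$$

Lemma 3 thus holds for all class pairs with probability at least $1-C\delta^{1+h}\ge1-\delta$. We show that $\hat{\mathcal B}=\mathcal B$ on this event.

**Step 1: Every shared value is found.** Let $\alpha$ be shared by $S_t$ and $S_s$, and let $c$ be the nearest grid point. Separation and (E1) give $G_k(c)=\{i\in S_k:\eta_i=\alpha\}$. If either set has at least $2K$ elements, (5) gives (A).

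Otherwise all their members are light, and (B1) holds with $u=\alpha$ by (E3) and (6).

For (B2), suppose $n=N_k(c,\Delta-2h-w)>4K$. These $n$ indices belong to $D=\{i\in S_k:|\eta_i-c|\le4\}$, and $|D|\le N_k(c,R)$. More than $n/2$ of them have $\eta_i\ne\alpha$, hence $|\xi_i|\ge h+w$. By (E2),

$$
h+w\le\tau_k\sqrt{2\log(4|D|/n)}+h/2\le\tau_k\sqrt{2\log(|D|/n)}+h.
$$

This gives (B2).

For (B3), delete the mass at $\alpha$ from $\nu_{k,c}$ and round the other atoms to the prescribed grid. The resulting $\mu$ has the required support and mass. By (3) and (E4),

$$
H_W(\hat g_k,\mu*\phi_{\rho_k})\le\tau_k^{-2}/2+2+\sqrt{2K}\le\tau_k^{-2}-1.
$$

Hence $c$ is accepted, and $\mathcal B\subseteq\hat{\mathcal B}$.

**Step 2: Test (A) creates no false pair.** Suppose (A) holds in domain $k$. We claim that some $\eta_{i_0}$ with $i_0\in S_k$ is within $3h$ of $c$. Suppose not, and put

$$
Z=\{i\in S_k:|z_i-c|\le2h\},\qquad D=\{i\in S_k:|\eta_i-c|\le1+2h\}.
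$$

Then $Z\subseteq D$, and every member of $Z$ has $|\xi_i|>h$. Since $|Z|\ge K$, (5) shows that fewer than half the members of $D$ have error above $h$. The others lie in $G_k(c)\setminus Z$. Thus $|Z|<|G_k(c)|/2$, contradicting (A).

All true values in $G_t(c)\cup G_s(c)$ are now within $2+6h<\Delta$ of $\eta_{i_0}$. Separation forces those in domain $k'$ to equal $\eta_{i_0}$, and then forces the same in domain $k$.

**Step 3: A false pair requires $\Gamma_k>2$.** Suppose (B1)–(B3) hold at $c$, and $(j,l)\in G_t(c)\times G_s(c)$ has $\eta_j\ne\eta_l$. Write $e_i=|z_i-u|$. Separation gives

$$
2<e_j+e_l+|\xi_j|+|\xi_l|. \tag{9}
$$

By (B1), (6) and Cauchy–Schwarz, $e_j+e_l\le\tau\sqrt L\le1$. If both indices are light, (E3) likewise gives $|\xi_j|+|\xi_l|\le1$, contradicting (9).

Let $i\in\{j,l\}$ be heavy and belong to domain $k$. By (5), more than $b_i/2>4K$ estimates in $S_k$ lie within $|\eta_i-c|+2h$ of $c$. Put $w=\Delta-4h-|\eta_i-c|$. If $w\ge0$, (B2) gives $b_i/2\le B_ie^{-w^2/(2\tau_k^2)}$. So $w\le w_i+h$, whatever the sign of $w$. Since $|\eta_i-c|\le e_i+|\xi_i|+h$,

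$$
2<e_i+|\xi_i|+w_i. \tag{10}
$$

If both indices were heavy, adding (10) for the two and using (E1) would give $4<1+2\sqrt2$, which is false.

Thus exactly one index $i\in S_k$ is heavy, and the other, $i'\in S_{k'}$, is light. Event (E3) implies

$$
(\xi_i^2+w_i^2)/\tau_k^2+\xi_{i'}^2/\tau_{k'}^2\le L_k.
$$

Combining (9) and (10) with weights $\lambda$ and $1-\lambda$ gives

$$
2<(e_i+\lambda e_{i'})+\{|\xi_i|+(1-\lambda)w_i+\lambda|\xi_{i'}|\}.
$$

Apply Cauchy–Schwarz to each bracket and minimize over $\lambda$. The result is $\Gamma_k>2$.

If $\Delta\ge(1+\varepsilon)\bar\Delta$, this is impossible, because $\Gamma_k\le(1+h)\bar\Delta<2$. This proves Theorem 2 in that case. Together with Theorem 1(a), it proves Theorem 1(b).

**Step 4: A remaining false pair forces $\Delta<(1+\varepsilon)\Delta_{\rm crit}$.** Fix a realization with a false pair as in Step 3. We use its numerical values to construct a prior for Lemma 2.

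Since $\Gamma_k>2\ge\Gamma_0$, Proposition 1 gives $\tau_{k'}<\tau_k$, and (B3) has supplied a measure $\mu$. Write $\nu=\nu_{k,c}$ and $\rho=\rho_k$. By (E4),

$$
H_W(\mu*\phi_\rho,\nu*\phi_\rho)\le2\tau_k^{-2}.
$$

Translate so that $u=0$, and define

$$
\psi(x)=\tau_k^5e^{-hx^2/(2\rho^2)},\qquad\mu_0=\psi\mu,\qquad\mu_1=\psi\nu,\qquad\vartheta=\eta_{i'}.
$$

We apply Lemma 2 with gap 2, $a=\zeta\tau_k$, $a'=\zeta\tau_{k'}$ and $I=[-1-h,1+h]$. Its support conditions hold because $\mu$ is carried by $\{|x|\ge2+4h\}$ and the true configuration is separated.

*Closeness of the mixtures.* For $\tilde\rho=\rho/\sqrt{1-h}\le a$, completing the square gives

$$
e^{-hx^2/(2\rho^2)}\phi_{\tilde\rho}(y-x)=\sqrt{1-h}\,e^{-h(1-h)y^2/(2\rho^2)}\phi_\rho((1-h)y-x).
$$

Further Gaussian smoothing cannot increase $H$. Change variables to $(1-h)y$ and split the integral over $W$ and its complement to obtain

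$$
H^2(\mu_0*\phi_a,\mu_1*\phi_a)\le2\tau_k^5\big\{4\tau_k^{-4}+2p_ke^{-h(R-4)^2/(2\rho^2)}\big\}\le12\tau_k\le1/32.
$$

The support of $\mu_0$ is at distance at least 1 from $I$. By (8), $\int_I\mu_0*\phi_a\le p_ke^{-1/(2a^2)}\le\delta'<1/4$.

*Number of blocks.* Take

$$
N=\lceil\gamma N_k(c,R)\rceil,\qquad M=\min\{\lceil\gamma p_{k'}\rceil,\ \lfloor\lceil\gamma p_k\rceil/N\rfloor\}\ge\gamma M(c)/2.
$$

These sizes are allowed in Lemma 1. Both measures have mass at most $\tau_k^5N_k(c,R)\le N/2$.

*Overlap.* Put $r_0^2=2\log\{M(c)/\delta'\}$ and $r_1^2=2\log\{b_iM(c)/\delta'\}$. Measure distances in the plane after dividing the coordinates by $\tau_k$ and $\tau_{k'}$. By (B1), (E3) and (6), the point $(z_i,z_{i'})$ is within $r_0$ of $(0,0)$ and within $r_1$ of $(\eta_i,\vartheta)$. Inequality (9) gives $2<\tau(r_0+r_1)$, so $1/\tau_k\le2r_1$.

The $b_i$ true values within $h$ of $\eta_i$ differ from $\vartheta$ and lie in $[-3,3]$. Each contributes mass at least $(2r_1)^{-5}e^{-18hr_1^2}$ to $\mu_1'$. Integrate over the rectangle $|y-z_i|\le\tau_k$, $|x-z_{i'}|\le\tau_{k'}$, which lies in $I\times\mathbb R$. This gives

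$$
\Omega\ge\frac2{\pi\zeta^2}\min\Big\{e^{-(r_0+2)^2/(2\zeta^2)},\ \frac{b_i}{(2r_1)^5}\,e^{-18hr_1^2-((1+2h)r_1+2)^2/(2\zeta^2)}\Big\}.
$$

Now $e^{-r_0^2/2}=b_ie^{-r_1^2/2}=\delta'/M(c)$ and $r_1^2\ge r_0^2\ge2\log(1/\delta')$. Moreover,

$$
\frac12-\frac{(1+2h)^2}{2\zeta^2}-18h\ge\frac\varepsilon4.
$$

For small $\delta$, it follows that

$$
\Omega\ge(\delta')^{1-2\varepsilon/5}/M(c)\ge\delta^{1-\varepsilon/3}/M(c).
$$

Lemma 2 therefore gives Bayes error at least $1-\exp(-\gamma\delta^{1-\varepsilon/3}/8)>\delta$. Multiply this experiment by $(1-h)/(\zeta\sqrt{1+h})$, so that its noise levels become those of Lemma 1. We conclude that

$$
\Delta_{\rm crit}\ge\frac{2(1-h)}{\zeta\sqrt{1+h}}>\frac{2+7h}{1+\varepsilon}=\frac\Delta{1+\varepsilon},
$$

where the strict inequality follows from (7). Thus no false pair exists when $\Delta\ge(1+\varepsilon)\Delta_{\rm crit}$. In both cases $\hat{\mathcal B}=\mathcal B$, and Algorithm 1 returns the oracle estimator. ∎

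### S.5 Proof of Corollary 1

Let $\rho_+(r),\rho_-(r)$ be the largest and smallest $r$-sparse eigenvalues of $\mathbf X^{(k)\top}\mathbf X^{(k)}/n_k$. Theorem 1 of Zhang (2013), at error level $1/d_k$, concerns multi-stage capped-$\ell_1$ regression with penalty $\lambda$ and cap $\theta$. Suppose that, for some $r\ge1.5q_k$,

$$
\frac{\rho_+(r)}{\rho_-(1.5q_k+2r)}\le1+\frac{2r}{3q_k},\qquad
\lambda\ge7\sigma_k\sqrt{\frac{2\rho_+(1)\log(2d_k^2)}{n_k}},\qquad
\theta>\frac{9\lambda}{\rho_-(1.5q_k+r)}.
$$

If all active coefficients exceed $2\theta$ in magnitude, that theorem gives exact support recovery in $O(\log q_k)$ stages, with probability at least $1-1/d_k$.

Since $q_k\log d_k=o(n_k)$, sub-Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1) and a union bound give two facts with probability tending to one. All sparse eigenvalues of order $O(q_k)$ lie in $[1/(2c_0),2c_0]$, and

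$$
(1-o(1))\mathbf V_k^\circ\preceq\mathbf V_k\preceq(1+o(1))\mathbf V_k^\circ.
$$

Zhang's conditions then hold with $r=\lceil6c_0^2q_k\rceil$ and $\lambda,\theta$ of order $\sigma_k\sqrt{\log d_k/n_k}$. Condition 1 holds with $\kappa=4c_0^2$. Also $\bar\Delta/\bar\Delta^\circ\to1$, since the thresholds are monotone and homogeneous in the standard deviations. Theorem 2 proves (a).

For (b), use the prior from Theorem 1(a) for the deterministic covariances $(1-\varepsilon)^2\mathbf V_k^\circ$. It applies because $1-2\varepsilon\le(1-\varepsilon)^2$, and it does not depend on the realized designs. With probability tending to one, $\mathbf V_k\succeq(1-\varepsilon)^2\mathbf V_k^\circ$ in both domains. The regression data can then be simulated from that experiment by adding noise. The success probability is at most

$$
\exp\{-(q\log q)^{\varepsilon/(2\kappa)}/\log q\}+o(1),
$$

which tends to zero. ∎

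## References

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67.

Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67.

Collier, O. and Dalalyan, A. S. (2016). Minimax rates in permutation estimation for feature matching. *Journal of Machine Learning Research*, 17.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv preprint.

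Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6.

Jiang, J., Jiang, X., and Jin, H. (2025). Cross-semantic transfer learning for high-dimensional linear regression. arXiv:2512.21689.

Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, 110.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84.

Minasyan, A., Galstyan, T., Hunanyan, S., and Dalalyan, A. (2023). Matching map recovery with an unknown number of outliers. *AISTATS*. arXiv:2210.13354.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50.

Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190. arXiv:0911.1114.

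Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, W., Wu, S., Zhu, Z., Zhou, L., and Song, P. X.-K. (2022). Supervised homogeneity fusion: A combinatorial approach. arXiv:2201.01036.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli*, 19. arXiv:1106.0565.

Zhu, Y., Shen, X., and Pan, W. (2013). Simultaneous grouping pursuit and feature selection over an undirected graph. *Journal of the American Statistical Association*, 108.
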